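\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{indentfirst}
\usepackage{hyperref}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\md}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uW}{\overline{W}}
\newcommand{\lW}{\underline{W}}
\DeclareMathOperator{\rat}{rat}
\DeclareMathOperator{\ord}{ord}
\begin{document}
\title{Extremal shift with a finite guide and the long-run value of typical many-particle Markov games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players with opposite aims control a system of $N$ interacting particles with finitely many types. The payoff is the time average of a continuous function of the empirical distribution. The transition rates are positive and continuous, and they satisfy the Isaacs condition. Nothing is assumed about the stability or the attractors of the limiting dynamics. We prove that in every strictly increasing one-parameter family of such games, for all but countably many parameters, the long-run value converges as $N\to\infty$. For each $a\geq 0$ and each initial distribution, the same holds for the value on horizons $e^{aN+o(N)}$ tending to infinity. Both players have near optimal strategies of extremal shift type that use a finite guide and do not depend on $N$. Examples show that exceptional parameters occur, and that the limit can differ from all long-run values of the limiting differential game.

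\vspace{3pt}\noindent\textbf{Keywords:} continuous-time Markov games, mean-field limit, long-run value, metastability, extremal shift rule, control with guide.
\end{abstract}

\section{Introduction}

This paper deals with zero-sum continuous-time Markov games \cite{Zach} that are played for a long time on a system of $N$ interacting particles. On a fixed time interval such a game is approximated by a deterministic differential game \cite{Kol}. Averboukh \cite{Av1} showed that the differential game can serve as a guide: the extremal shift rule of Krasovskii and Subbotin \cite{KS} gives a near optimal strategy in the Markov game. On an interval of length $T$ the error bound has the order $(Te^{CT}/N)^{1/2}$, see \cite[Theorem 1]{Av2}. It therefore covers horizons up to the order $\log N$. We ask whether the value still has a limit on much longer horizons, and whether one strategy is still good for all large $N$.

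Without control, the deterministic model is accurate uniformly in time under stability conditions \cite{CH}. If there are several attractors, the particle system moves between them in times exponential in $N$. This motion is described by the Freidlin--Wentzell theory \cite{FW}, \cite{YS}, \cite{DSZ}. Small noise limits of ergodic problems with one controller were studied for diffusions, under structural or stability assumptions, in \cite{ABB}, \cite{KD}. For games we know of no general result of this kind. The players create and move the attractors themselves, and their optimal feedbacks depend on $N$, so there is no fixed dynamics to which the Freidlin--Wentzell theory could be applied. The algebraic theory of stochastic games \cite{BK} requires a fixed number of states.

We consider time-homogeneous games with positive continuous rates that satisfy the Isaacs condition, and with a running payoff that depends on the state. We answer both questions affirmatively for \emph{regular} games, those whose asymptotic value does not jump when one player receives an arbitrarily small advantage. The result covers the long-run value and every exponential time scale. We then prove that, for each scale and initial distribution, regular games are typical. A strictly increasing family contains at most countably many irregular games, and every game belongs to such a family. Regularity is also Baire generic among smooth games in mixed actions when one player has sufficiently many pure actions. Without regularity, convergence can fail.

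The guide is built from a Markov game that is slightly worse for the player. We take the minima of its discounted value over finitely many balls. Of these numbers we keep only their order and the orders of magnitude of the gaps between them. An exponential form of the extremal shift turns this information into a strategy for every large population.

Several ideas are borrowed. Taking minima over balls to obtain three-point inequalities is the device of Armstrong and Smart \cite{AS}. Our barriers are related to the exponential cones of Peres, Pete and Somersille \cite{PPS}. Discarding countably many values of a monotone parameter is familiar from the theory of control sets \cite{CK}.

Section \ref{s_prel} describes the game. In Section \ref{s_main} we define the strategies and state the results. Section \ref{s_shift} contains the exponential extremal shift. In Section \ref{s_key} we construct the guide and estimate its gaps. The theorems are proved in Section \ref{s_proof}, and Section \ref{s_ex} gives two examples.

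\section{Preliminaries}\label{s_prel}

Let $d\geq2$ be the number of types. Put
$$\Sigma=\{x\in\mathbb{R}^d:\ x_i\geq0,\ x_1+\ldots+x_d=1\},\qquad \Sigma^N=\Sigma\cap N^{-1}\mathbb{Z}^d.$$
Sums over $i,j$ run over the pairs $i\neq j$. For an array $P=(P_{ij})_{i\ne j}$ put $\|P\|=\sum|P_{ij}|$ and $x\circ P=(x_iP_{ij})$. The Euclidean norm is $|\cdot|$. A \emph{direction} is a unit vector whose coordinates sum to zero. Gradients are taken within the hyperplane that contains $\Sigma$.

A continuous function $\sigma:\Sigma\to[0,1]$ is fixed throughout. A \emph{game} $\Gamma$ consists of compact metric spaces $U$, $V$ and continuous rates $Q_{ij}:\Sigma\times U\times V\to[q,K]$, with $q>0$, such that for all $x$ and $P$
\begin{equation}\label{isaacs}
F(x,P):=\min_{u\in U}\max_{v\in V}\sum Q_{ij}(x,u,v)P_{ij}=\max_{v\in V}\min_{u\in U}\sum Q_{ij}(x,u,v)P_{ij}.
\end{equation}
This Isaacs condition for the rates is stronger than the condition for the drift used in \cite{Av1}. It holds for rates of the form $Q'(x,u)+Q''(x,v)$ and for games in mixed actions.

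The function $F$ is continuous and positively homogeneous in $P$. With $Y=P-P'$ it satisfies
\begin{equation}\label{ham}
q\sum Y_{ij}^+-K\sum Y_{ij}^-\leq F(x,P)-F(x,P')\leq K\sum Y_{ij}^+.
\end{equation}
We call any function with these properties a \emph{Hamiltonian}. A Hamiltonian is nondecreasing and Lipschitz in $P$. Two further examples are
$$F^u(x,P)=\max_{v\in V}\sum Q_{ij}(x,u,v)P_{ij},\qquad F^*(x,P)=-F(x,-P).$$
By (\ref{isaacs}), $F^*$ corresponds to the game with the players interchanged.

Let $e^i$ be the coordinate vectors and put $D^N_{ij}f(x)=N[f(x+(e^j-e^i)/N)-f(x)]$. The system of $N$ particles is the jump process $X$ on $\Sigma^N$ with the generator
$$L^N[u,v]f(x)=\sum x_iQ_{ij}(x,u,v)D^N_{ij}f(x).$$
Terms with $x_i=0$ are omitted. Controls are predictable processes on an arbitrary filtered probability space on which $X$ has the corresponding jump intensities. The first player chooses $u$ and minimizes
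$$J^N_T(x)=\frac1T\,\E\int_0^T\sigma(X(t))\,dt,\qquad X(0)=x.$$
The second player chooses $v$ and maximizes it.

For a Hamiltonian $\Phi$ write $\Phi^Nf(x)=\Phi(x,x\circ D^Nf(x))$. For $\rho>0$ the equation
\begin{equation}\label{disc}
\rho(W-\sigma)=F^NW\quad\mbox{on }\Sigma^N
\end{equation}
has a unique solution $W=W^N_\rho$, the discounted value, and $0\leq W\leq1$. This is Shapley's contraction argument \cite{Sh}, applied after uniformization.

\begin{Lm}\label{l_erg}
The game with $N$ particles has a long-run value $\lambda^N$ that does not depend on the initial state: each player can guarantee it, up to any $\eps>0$, for all large $T$. Moreover, $|W^N_\rho-\lambda^N|\leq\rho e^{AN}$, where $A$ depends only on $d,q,K$.
\end{Lm}
\begin{proof}
Put $w=W-\min W$. Let $x_i>0$ and $x'=x+(e^j-e^i)/N$. By (\ref{ham}) and (\ref{disc}), $qNx_i(w(x')-w(x))\leq\rho+KdNw(x)$. Hence
$$w(x')+\rho\leq \frac{C}{x_i}(w(x)+\rho),\qquad C=1+\frac{1+Kd}{q}.$$
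Any state can be reached from a minimum point of $W$ in at most $N$ jumps along which every coordinate is monotone. If $m$ of these jumps leave type $i$, the product of their factors $1/x_i$ is at most $N^m/m!\leq e^N$. Thus $w\leq\rho e^{AN}$ with $A=d+\log C$.

By Dynkin's formula, a feedback that attains the minimum in (\ref{disc}) guarantees $J^N_T\leq\max W+1/(\rho T)$. Likewise the second player guarantees $J^N_T\geq\min W-1/(\rho T)$. So the intervals $[\min W^N_\rho,\max W^N_\rho]$, $\rho>0$, intersect pairwise. Their unique common point is $\lambda^N$.
\end{proof}

We write $\Gamma_1\prec\Gamma_2$ if $F_1(x,P)<F_2(x,P)$ for all $x\in\Sigma$ and $P\neq0$. This means that $\Gamma_2$ is strictly better for the second player. A family $(\Gamma_\theta)$ indexed by an open interval is \emph{strictly increasing} if $\Gamma_\theta\prec\Gamma_{\theta'}$ for $\theta<\theta'$.

Every game $\Gamma$ belongs to such a family. For $|\theta|<q$ let the \emph{handicap game} $\Gamma^\theta$ have the rates $Q_{ij}+\theta\xi_{ij}$. The numbers $\xi_{ij}\in[-1,1]$ are additional controls of the second player if $\theta>0$, and of the first player if $\theta<0$. The Hamiltonian of $\Gamma^\theta$ is $F+\theta\|P\|$.

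\section{Finite guide strategies and main results}\label{s_main}

A \emph{finite guide strategy} of the first player consists of
\begin{itemize}
\item a finite set of modes, which are the states of the guide;
\item for each mode $\md$, a Borel set $D_\md\subset\Sigma$ and a Borel feedback $u_\md:D_\md\to U$;
\item a Borel map $x\mapsto\md(x)$ such that $x\in D_{\md(x)}$ for all $x\in\Sigma$.
\end{itemize}
The player starts in the mode $\md(X(0))$. In the mode $\md$ she applies $u_\md$ until the state leaves $D_\md$. If this happens at time $t$, she passes to the mode $\md(X(t))$. Such a strategy uses neither $N$, nor the horizon, nor the control of the opponent. Strategies of the second player are defined in the same way.

We index time scales by $a\in[0,\infty]$. For $a=\infty$, let $\uW(\Gamma)$ and $\lW(\Gamma)$ be the upper and lower limits of $\lambda^N$. For $a<\infty$, fix $x_0\in\Sigma$ and nearest points $x_0^N\in\Sigma^N$. In this case let $\uW(\Gamma)$ and $\lW(\Gamma)$ be the upper and lower limits of $W^N_{\rho_N}(x_0^N)$, where $\rho_N=e^{-aN}/N$. The game $\Gamma$ is \emph{regular} on the scale $a$ (at $x_0$, if $a<\infty$) if
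\begin{equation}\label{reg}
\sup\{\uW(\Gamma'):\Gamma'\prec\Gamma\}=\inf\{\lW(\Gamma''):\Gamma\prec\Gamma''\}.
\end{equation}
We denote the common value by $\lambda$ for $a=\infty$ and by $\lambda(a,x_0)$ otherwise.

\begin{Th}\label{t_typ}
Fix $a\in[0,\infty]$ and $x_0\in\Sigma$.
\begin{enumerate}
\item[(i)] In every strictly increasing family, all but countably many games are regular.
\item[(ii)] Let $U_0,V_0$ be finite sets with $|V_0|\geq d^2+|U_0|-1$, and let $r\geq1$ be an integer. Consider the space of positive rates $Q_{ij}(\cdot,u,v)\in C^r(\Sigma)$, $u\in U_0$, $v\in V_0$. The rates for which the game in mixed actions is regular form a dense $G_\delta$ subset of this space.
\end{enumerate}
\end{Th}

\begin{Th}\label{t_long}
Let $\Gamma$ be regular on the scale $\infty$. Then $\lambda^N\to\lambda$. Moreover, there is a constant $A'$ with the following property. For every $\eps>0$ there are a number $N_0$ and a finite guide strategy of the first player such that
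$$J^N_T(x)\leq\lambda+\eps$$
for all $N\geq N_0$, $T\geq e^{A'N}$, $x\in\Sigma^N$ and all controls of the second player. The second player has a finite guide strategy that guarantees $J^N_T(x)\geq\lambda-\eps$ in the same sense.
\end{Th}

\begin{Th}\label{t_scale}
Let $\Gamma$ be regular on a scale $a<\infty$ at $x_0$. For every $\eps>0$ the first player has a finite guide strategy such that
$$\limsup J^N_T(x)\leq\lambda(a,x_0)+\eps$$
along every sequence
\begin{equation}\label{scale}
N\to\infty,\quad T\to\infty,\quad N^{-1}\log T\to a,\quad \Sigma^N\ni x\to x_0,
\end{equation}
whatever the controls of the second player. The second player has a finite guide strategy that guarantees $\liminf J^N_T(x)\geq\lambda(a,x_0)-\eps$. In particular, the value of the Markov game with horizon $T$ tends to $\lambda(a,x_0)$ along (\ref{scale}).
\end{Th}

The three theorems are derived in Section \ref{s_proof} from the following statement, which needs no regularity.

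\begin{Prop}\label{p_main}
Let $\Gamma_1\prec\Gamma_2$, $a\in[0,\infty]$, $x_0\in\Sigma$ and $\eps\in(0,1/2]$. The first player has a finite guide strategy in $\Gamma_1$ that guarantees the following against all controls of the second player.
\begin{enumerate}
\item[(i)] If $a<\infty$, then $\limsup J^N_T(x)\leq\lW(\Gamma_2)+5\eps$ along every sequence (\ref{scale}).
\item[(ii)] If $a=\infty$, then $J^N_T(x)\leq\lW(\Gamma_2)+6\eps$ for all large $N$, all $T\geq e^{(A+1)N}$ and all $x\in\Sigma^N$. Here $A$ is the constant of Lemma \ref{l_erg} for $\Gamma_2$.
\end{enumerate}
\end{Prop}

Thus a level attained in $\Gamma_2$ along some sequence of population sizes is guaranteed in $\Gamma_1$ for all large sizes.

\section{Exponential extremal shift}\label{s_shift}

For a direction $n$ and $s\in\mathbb{R}$ put
$$P_{ij}(n,s)=\frac{e^{s(n_j-n_i)}-1}{s}\quad(s\ne0),\qquad P_{ij}(n,0)=n_j-n_i,$$
$$G(x,n,s)=F(x,x\circ P(n,s)).$$
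Define $G^u$ and $G^*$ from $F^u$ and $F^*$ in the same way. These functions are continuous and nondecreasing in $s$, and
\begin{equation}\label{mirror}
G^*(x,-n,-s)=-G(x,n,s).
\end{equation}
The function $G(x,n,0)$ is the Hamiltonian of the limiting differential game
\begin{equation}\label{ode}
\dot x=\sum x_iQ_{ij}(x,u,v)(e^j-e^i).
\end{equation}
The classical extremal shift compares its values at the state $x$ and at the guide $y$, in the direction of $x-y$. We need this comparison for all $s$, up to the boundary of $\Sigma$, where the fluxes $x_iQ_{ij}$ degenerate.

From now on $\Gamma_1\prec\Gamma_2$ are fixed, and $q,K$ are common bounds for their rates.

\begin{Lm}\label{l_shift}
For all small $r>0$ the following holds. If $x,y\in\Sigma$ and $x-y=rn$ with $|n|=1$, then there are numbers $s_1,s_2,b$ such that
$$G_1(x,n,s_1)<0<G_2(y,n,s_2),\qquad G_1(x,n,0)<b<G_2(y,n,0),$$
and either $b<0<s_2<s_1$ (the descending case) or $s_2<s_1<0<b$ (the ascending case).
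\end{Lm}
\begin{proof}
We first show that
\begin{equation}\label{alls}
G_1(x,n,s)<G_2(y,n,s)\quad\mbox{for all }s\in\mathbb{R}.
\end{equation}
Let $s\geq0$ and $P=P(n,s)$. By compactness and homogeneity there is $\kappa>0$ such that $F_1(x,\cdot)\leq F_2(y,\cdot)-\kappa\|\cdot\|$ whenever $r$ is small. Then (\ref{ham}) gives
\begin{equation}\label{err}
G_1(x,n,s)\leq G_2(y,n,s)-\kappa\|y\circ P\|+K\sum r(n_iP_{ij})^+.
\end{equation}
Put $\nu=1/(2d)$. Then $\min n_i\leq-\nu$ and $\max n_i\geq\nu$. For every $i$ there is therefore $j$ with $|n_j-n_i|\geq\nu$. Since $1-e^{-t}\geq t/(1+t)$ for $t\geq0$, we get
$$\|y\circ P\|\geq\nu/(1+s).$$
Fix $S>0$ and consider a nonzero term of the sum in (\ref{err}).

If $P_{ij}<0$, then $|P_{ij}|\leq\min(2,1/s)\leq3/(1+s)$. If $P_{ij}>0$ and $s\leq S$, then $P_{ij}\leq2e^{2S}$. In both cases the term is at most $C_Sr\|y\circ P\|$, where $C_S$ depends only on $S$ and $d$.

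In the remaining case $s>S$ and $n_j>n_i>0$. Let $n_k$ be the least coordinate of $n$. Since $x_k\geq0$, we have $y_k\geq r\nu$. Also $P_{kj}\geq e^{s\nu}P_{ij}$. So the term is at most $\nu^{-1}e^{-S\nu}y_kP_{kj}\leq\nu^{-1}e^{-S\nu}\|y\circ P\|$.

Choosing first $S$ large and then $r$ small, we obtain (\ref{alls}) for $s\geq0$. The bound $y_k\geq r\nu$ and (\ref{ham}) also show that $G_2(y,n,s)\to+\infty$ as $s\to+\infty$. Now apply these facts to $F_2^*<F_1^*$, with $x$ and $y$ interchanged. By (\ref{mirror}), inequality (\ref{alls}) holds for $s\leq0$, and $G_1(x,n,s)\to-\infty$ as $s\to-\infty$.

The open sets $\{s:G_1(x,n,s)<0\}$ and $\{s:G_2(y,n,s)>0\}$ are nonempty and cover $\mathbb{R}$, so they intersect. Take $s_2<s_1$ of the same sign in the intersection. If they are positive, then $G_1(x,n,0)<0$. If they are negative, then $G_2(y,n,0)>0$. In both cases (\ref{alls}) with $s=0$ allows us to choose $b$ of the required sign.
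\end{proof}

Fix $\eps\in(0,1/2]$. Choose $R>0$ such that Lemma \ref{l_shift} holds for $r=2R$ and
\begin{equation}\label{osc}
|\sigma(x)-\sigma(y)|\leq\eps\quad\mbox{whenever }|x-y|\leq4R.
\end{equation}
A \emph{chart} is a tuple $(s_1,s_2,b,\beta,u_0,u_1)$, where $(s_1,s_2,b)$ is descending or ascending, $\beta>0$, and $u_0,u_1$ are controls of the first player in $\Gamma_1$. By Lemma \ref{l_shift} and compactness, there are $\delta\in(0,R)$ and a finite list of charts with the following property. If $x,y\in\Sigma$ and $\bigl||x-y|-2R\bigr|\leq\delta$, then some chart of the list satisfies
\begin{equation}\label{chart}
\begin{aligned}
G_1^{u_0}(x',n',0)&\leq b,&\qquad G_1^{u_1}(x',n',s_1)&\leq-\beta,\\
G_2(y',n',0)&\geq b,& G_2(y',n',s_2)&\geq\beta
\end{aligned}
\end{equation}
for all $x',y'\in\Sigma$ and all directions $n'$ that lie within $\delta$ of $x$, $y$ and $(x-y)/|x-y|$ respectively.

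Next we choose lengths $\tau$, $\eta$ and $\mu=\eta/10$. First take the ratio $\eta/\tau$ so small that, for all charts of the list,
\begin{equation}\label{ratio}
7\eta<\eps\tau,\qquad \min(|s_1|,|s_2|)(\tau+3\eta)<\max(|s_1|,|s_2|)(\tau-3\eta).
\end{equation}
Then take $\tau\leq R/100$ so small that $3\sqrt{R\tau}+8\mu\leq\delta$ and $12\sqrt{\tau/R}\leq\delta$.

\section{Key estimates}\label{s_key}

\subsection*{Lenses and barriers}

Let $B(z)$ be the closed ball of radius $R$ centered at $z$. Consider data $(o,n,z^+,z^-,R')$, where $o,z^\pm\in\Sigma$, $n$ is a direction, $|z^\pm-(o\pm\tau n)|\leq\mu$ and $|R'-R/2|\leq5\mu$. They define a \emph{height} and, for $0<t\leq\tau-\eta$, a \emph{lens}:
$$\ell(x)=\Bigl|x-o-\frac R2n\Bigr|-R',\qquad D(t)=\{x\in\Sigma:\ell(x)<t\}\setminus B(z^-).$$

\begin{Lm}\label{l_geom}
\begin{enumerate}
\item[(a)] If $\ell(x)\leq\tau-6\mu$, then $x\in B(z^+)$.
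\item[(b)] On $D(t)$ we have $\ell>-\tau-6\mu$, $|x-o-Rn|\leq3\sqrt{R\tau}$ and $|\nabla\ell-n|\leq\delta$.
\item[(c)] For large $N$, every jump from $D(t)$ lands in $\{\ell\geq-\tau-\eta\}$. If it leaves $D(t)$, it lands in $B(z^-)$ or in $B(z^+)\cap\{\ell\geq t\}$.
\end{enumerate}
\end{Lm}
\begin{proof}
The triangle inequality gives $|x-z^\pm|\leq R+\ell(x)\mp\tau+6\mu$. This proves (a) and the first bound in (b). Let $x\in D(t)$ and $\xi=x-o-Rn$. Then $|\xi+Rn/2|\leq R/2+2\tau$ and $|\xi+Rn|\geq R-2\tau$, that is,
$$|\xi|^2+R\langle n,\xi\rangle\leq2R\tau+4\tau^2,\qquad|\xi|^2+2R\langle n,\xi\rangle\geq-4R\tau+4\tau^2.$$
Subtracting the second inequality from twice the first gives $|\xi|^2\leq9R\tau$. Also $|\nabla\ell(x)-n|\leq4|\xi|/R\leq\delta$. Finally, (c) holds because a jump changes $\ell$ by at most $2/N$.
\end{proof}

Let $\Phi_0,\Phi_1$ be Hamiltonians. Let $bs<0$ and $\beta>0$, and assume that on $D(\tau-\eta)$
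\begin{equation}\label{hyp}
\Phi_0(x,x\circ P(\nabla\ell(x),0))\leq b,\qquad\Phi_1(x,x\circ P(\nabla\ell(x),s))\leq-\beta.
\end{equation}
Fix $k\geq0$ and put $C=4(1+k|b|)/\beta$. We use three nondecreasing profiles $\psi$ with $\psi(0)=0$. Each comes with an exit height $t_1$ and a choice of Hamiltonian $\Phi$.
\begin{itemize}
\item The \emph{ramp}, for $b>0$: $\psi'(t)=k\min(t^+/\eta,1)$, $t_1=\tau-\eta$, $\Phi=\Phi_0$.
\item The \emph{slide}, for $b>0$: $\psi'(t)=Ce^{Ns(t-2\eta)}$, $t_1=2\eta$, $\Phi=\Phi_1$. Here we take $k=0$.
\item The \emph{wall}, for $b<0$: $\psi'(t)=k+Ct^+/\eta$ for $t\leq\eta$, and $\psi'(t)=(k+C)e^{Ns(t-\eta)}$ for $t\geq\eta$. Here $t_1=\tau-\eta$. We take $\Phi=\Phi_0$ where $\ell\leq\eta/2$, and $\Phi=\Phi_1$ elsewhere.
\end{itemize}

\begin{Lm}\label{l_bar}
For large $N$ the following bounds hold. The first is uniform on $D(t_1)\cap\Sigma^N$ and in $R'$.
$$\begin{array}{l|c|c|c}
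&\Phi^N(\psi\circ\ell)\leq&\psi(t_1)\geq&-\psi(-\tau-\eta)\leq\\ \hline
\mbox{ramp}&kb+o(1)&k(\tau-2\eta)&0\\
\mbox{slide}&-2&1&e^{N|s|(\tau+3\eta)}\\
\mbox{wall}&kb+o(1)&e^{N|s|(\tau-3\eta)}&k(\tau+\eta)
\end{array}$$
\end{Lm}
\begin{proof}
The last two columns follow by integration. For the first column put $t=\ell(x)$. By Lemma \ref{l_geom}(b) the lens stays away from the singular point of $\ell$. Hence $D^N\ell=P(\nabla\ell,0)+O(1/N)$.

For the ramp, and for the wall with $t\leq\eta/2$, the function $\psi'$ is bounded and Lipschitz near $t$, uniformly in $N$. Therefore
$$\Phi_0^N(\psi\circ\ell)\leq\psi'(t)b+O(1/N)\leq kb+O(1/N).$$
For the slide, and for the wall with $t>\eta/2$, we have $(\log\psi')'\leq Ns$ on $[t-2/N,t+2/N]$ when $N$ is large. For increments $|h|\leq 2/N$ of either sign this gives
$$N(\psi(t+h)-\psi(t))\leq\psi'(t)\,\frac{e^{Nsh}-1}{s}.$$
Thus $D^N(\psi\circ\ell)\leq\psi'(t)[P(\nabla\ell,s)+O(1/N)]$ componentwise, and so $\Phi_1^N(\psi\circ\ell)\leq-\beta\psi'(t)/2$. It remains to note that $\psi'(t)\geq C$ for the slide and $\psi'(t)\geq C/2$ for the wall.
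\end{proof}

\subsection*{The guide}

Let $a<\infty$ and $\rho_N=e^{-aN}/N$. Let $W^N$ be the solution of (\ref{disc}) for $\Gamma_2$ with $\rho=\rho_N$. Fix a finite set $Z\subset\Sigma$ such that every point of $\Sigma$ is within $\mu$ of $Z$. For $z\in Z$ put
$$w^N_z=\min\{W^N(y):y\in B(z)\cap\Sigma^N\},$$
and let $y^N_z$ be a minimum point. The \emph{type} of a bounded nonnegative sequence $g=(g^N)$ is the triple of limits
$$\lim g^N,\qquad\rat g=\lim\frac{g^N}{\rho_N}\in[0,\infty],\qquad\ord g=\lim\frac1N\log\Bigl(1+\frac{g^N}{\rho_N}\Bigr)\in[0,a].$$
Under addition of sequences the first two components add, and $\ord$ is replaced by the maximum.

Start from any infinite set of indices $N$. Pass to a subsequence along which
\begin{itemize}
\item $w^N_z\to w_z$ and $y^N_z\to y_z$ for all $z\in Z$;
\item $w^N_{z_1}\leq w^N_{z_2}\leq\ldots$ for one enumeration $z_1,z_2,\ldots$ of $Z$;
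\item every gap $w^N_{z_{i+1}}-w^N_{z_i}$ has a type.
\end{itemize}
In the construction of the guide, $N$ is always large and belongs to this subsequence.

For $x\in\Sigma$, let $z=z(x)$ be the first point of the enumeration with $x\in B(z)$. Let $\bar x$ be the first point of $Z$ with $|x-\bar x|\leq\mu$. The mode selected at $x$ is the pair $\md(x)=(z,\bar x)$, and only such pairs are modes. Put $y=y_z$ and $o=(\bar x+y)/2$. Note that $|\bar x-y|\leq2R+\mu$. There are two kinds of modes.

\emph{Resting modes: $|\bar x-y|\leq2R-8\mu$.} Choose $z'\in Z$ within $\mu$ of $o$. Then $|x-z'|\leq R-2\mu$ and $|y-z'|\leq R-3\mu$. The first inequality gives $w_z^N\leq w^N_{z'}$, by the choice of $z$. The second gives $w^N_{z'}\leq W^N(y^N_z)=w^N_z$. So $y^N_z$ minimizes $W^N$ on $B(z')$, and this ball contains all its neighbors. Hence $F_2^NW^N(y^N_z)\geq0$. Using (\ref{disc}) we obtain
\begin{equation}\label{rest}
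w^N_{z'}=w^N_z,\qquad\sigma(y)\leq w_z.
\end{equation}

\emph{Aiming modes: $|\bar x-y|>2R-8\mu$.} Choose a chart for the pair $(\bar x,y)$ and put $n=(\bar x-y)/|\bar x-y|$. The points $o\pm\tau n$ lie in $\Sigma$, so we can choose $z^\pm\in Z$ within $\mu$ of them. The points $\bar x$ and $y$ are within $4\mu$ of $o+Rn$ and $o-Rn$ respectively. We use two sets of data.
\begin{itemize}
\item The data $(o,n,z^+,z^-,R/2+5\mu)$ define $\ell$ and $D(t)$. We have $\ell(x)\leq0$ and $|x-z^-|\geq R+\tau-6\mu$. Hence $x\in D(t)$.
\item The data $(o,-n,z^-,z^+,|y^N_z-o+Rn/2|)$ define $\ell^*$ and $D^*(t)$. We have $\ell^*(y^N_z)=0$, and in the same way $y^N_z\in D^*(t)$.
\end{itemize}
By Lemma \ref{l_geom}(b) and (\ref{chart}), condition (\ref{hyp}) holds for $\ell$ with $\Phi_0=F_1^{u_0}$, $\Phi_1=F_1^{u_1}$ and the parameters $(b,s_1)$. By (\ref{mirror}), it also holds for $\ell^*$ with $\Phi_0=\Phi_1=F_2^*$ and the parameters $(-b,-s_2)$.

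Lemma \ref{l_geom}(a) gives $x\in B(z^+)$ and $y^N_z\in B(z^-)$. Therefore the gaps
$$g_+=w^N_{z^+}-w^N_z,\qquad g_-=w^N_z-w^N_{z^-}$$
are nonnegative. They have types, being sums of consecutive gaps. Finally put
$$c=w_z-\sigma(y)+2\eps,\qquad\mbox{so that }|c|\leq2.$$

\begin{Lm}\label{l_gap}
Consider an aiming mode and write $\rho=\rho_N$. If its chart is descending, then for large $N$
\begin{align}
g_+&\leq(g_-+\rho)\,e^{Ns_2(\tau+3\eta)},\label{D1}\\
g_-&\geq\rho\,(c/b)(\tau-2\eta).\label{D2}
\end{align}
If its chart is ascending, then for large $N$
\begin{equation}\label{A1}
g_+\leq(2/b)(\tau+\eta)\bigl(\rho+g_-e^{-N|s_2|(\tau-3\eta)}\bigr).
\end{equation}
If the chart is ascending and $\ord g_-<|s_2|(\tau-3\eta)$, then also
\begin{equation}\label{A2}
c>0,\qquad g_+\leq\rho\,(c/b)(\tau+\eta).
\end{equation}
\end{Lm}
\begin{proof}
Let $\psi$ be a profile for $\ell^*$ with the parameters $(-b,-s_2)$. Let $\gamma$ be its bound in the first column of Lemma \ref{l_bar}. Suppose that for some $\alpha>0$
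\begin{equation}\label{both}
g_-\leq\alpha\psi(t_1),\qquad g_+\geq-\alpha\psi(-\tau-\eta).
\end{equation}
Put $f=w^N_z-\alpha\psi\circ\ell^*$. By Lemma \ref{l_geom}(c), a jump out of $D^*(t_1)$ lands either at a point of $B(z^+)$ where $f\leq w^N_{z^+}$, or at a point of $B(z^-)$ where $f\leq w^N_{z^-}$. In both cases $f\leq W^N$ at that point. Also $f=W^N$ at $y^N_z$.

Let $y'$ maximize $f-W^N$ on $D^*(t_1)\cap\Sigma^N$. The maximum is nonnegative, so it is at least the value of $f-W^N$ at every neighbor of $y'$. By monotonicity, $F_2^NW^N(y')\geq F_2^Nf(y')\geq-\alpha\gamma$. Hence
\begin{equation}\label{touch}
W^N(y')-\sigma(y')\geq-\frac{\alpha\gamma}{\rho},\qquad W^N(y')\leq w^N_z-\alpha\psi(-\tau-\eta).
\end{equation}
For large $N$ this is impossible in each of two situations.
\begin{itemize}
\item[(I)] $\alpha\geq\rho$ and $\gamma\leq-2+o(1)$. Indeed, $W^N-\sigma\leq1$.
\item[(II)] $\alpha=\rho$, the profile is a ramp or a wall, and $\gamma\leq-c+o(1)$. Indeed, the second inequality in (\ref{touch}) together with (\ref{osc}) gives $W^N(y')-\sigma(y')\leq c-\eps+o(1)$.
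\end{itemize}
In these situations one of the two inequalities (\ref{both}) must fail.

Let the chart be descending, so that $-b>0$. Take the slide with $\alpha=g_-+\rho$. Then (I) applies and the first inequality in (\ref{both}) holds. The failure of the second gives (\ref{D1}). Inequality (\ref{D2}) is trivial for $c\geq0$. For $c<0$ take the ramp with $k=c/b$ and $\alpha=\rho$. Then (II) applies and the second inequality in (\ref{both}) holds. The failure of the first gives (\ref{D2}).

Let the chart be ascending, so that $-b<0$. Take the wall with $k=2/b$ and $\alpha=\rho+g_-e^{-N|s_2|(\tau-3\eta)}$. Then (I) applies and the first inequality in (\ref{both}) holds, which gives (\ref{A1}). If $\ord g_-<|s_2|(\tau-3\eta)$, take the wall with $k=c^+/b$ and $\alpha=\rho$. Then (II) applies and the first inequality again holds. So $0\leq g_+<\rho k(\tau+\eta)$. This forces $k>0$ and proves (\ref{A2}).
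\end{proof}

\section{Near optimal strategies}\label{s_proof}

We now define the strategy in $\Gamma_1$. In a resting mode put $D_\md=\{x\in\Sigma:|x-z'|<R-\mu\}$ and use any constant control. The aiming modes fall into four classes.
\begin{enumerate}
\item The chart is descending and $\rat g_-=\infty$. The profile is a wall.
\item The chart is descending and $\rat g_-<\infty$. The profile is a wall.
\item The chart is ascending and $\ord g_-<|s_2|(\tau-3\eta)$. The profile is a ramp.
\item The chart is ascending and $\ord g_-\geq|s_2|(\tau-3\eta)$. The profile is a slide.
\end{enumerate}
Put $D_\md=D(t_1)$, where $t_1$ is the exit height of the profile. In classes 1 and 2 use the control $u_0$ where $\ell\leq\eta/2$, and $u_1$ elsewhere. In class 3 use $u_0$, and in class 4 use $u_1$. This is a finite guide strategy.

We apply it to a population of size $M$, which need not belong to the subsequence chosen above. Consider any sequence of pairs $(M,\rho)$ with
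\begin{equation}\label{Mrho}
M\to\infty,\qquad\rho\to0,\qquad M^{-1}\log\rho\to-a.
\end{equation}
Types along this sequence are defined with $(M,\rho)$ in place of $(N,\rho_N)$.

For each consecutive gap $g=(w^N_{z_{i+1}}-w^N_{z_i})$ we define a gap $\hat g$ of the same type along (\ref{Mrho}). If $\lim g>0$, put $\hat g=\lim g$. If $\rat g<\infty$, put $\hat g=\rho\rat g$. Otherwise let $\Lambda=\min(M,\rho^{-1/3})$, and let $\hat g$ be the point of the interval $[\rho\Lambda,1/\Lambda]$ nearest to $\rho e^{M\ord g}$. In the last case $\hat g\to0$ and $\hat g/\rho\to\infty$, and $\ord\hat g=\ord g$ because $\log\Lambda=o(M)$.

Put $\hat w_{z_1}=w_{z_1}$, and define $\hat w_{z_1}\leq\hat w_{z_2}\leq\ldots$ by these gaps. Then $0\leq\hat w_z\to w_z$. In every aiming mode the gaps $\hat g_+=\hat w_{z^+}-\hat w_z$ and $\hat g_-=\hat w_z-\hat w_{z^-}$ are nonnegative and have the same types as $g_+$ and $g_-$. In every resting mode $\hat w_{z'}=\hat w_z$.

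\begin{Lm}\label{l_ver}
There are constants $c_\md\in[0,w_z]$, one for each mode $\md=(z,\bar x)$, with the following property. Far enough along any sequence (\ref{Mrho}) there are functions $f_\md$ such that
\begin{enumerate}
\item[(a)] $f_{\md(x)}(x)\leq\hat w_{z(x)}$ for all $x\in\Sigma$;
\item[(b)] $f_\md(x')\geq\hat w_{z(x')}$ if $x'\notin D_\md$ is reached by a jump from $D_\md\cap\Sigma^M$;
\item[(c)] $f_\md\geq0$ and $f_\md\geq c_\md-o(1)$ on $D_\md$;
\item[(d)] $L_1^M[u_\md(x),v]f_\md(x)\leq\rho(c_\md+5\eps-\sigma(x))$ for all $x\in D_\md\cap\Sigma^M$ and all $v$.
\end{enumerate}
\end{Lm}
\begin{proof}
In a resting mode take $f_\md=\hat w_z$ and $c_\md=w_z$. A jump out of $D_\md$ lands in $B(z')$, which gives (b). Property (d) follows from (\ref{rest}) and (\ref{osc}). Properties (a) and (c) are clear.

In an aiming mode take $f_\md=\hat w_z+\alpha\psi\circ\ell$. Here $\psi$ is the profile of the mode for the parameters $(b,s_1)$ and the size $M$. Property (a) holds because $\ell(x)\leq0$ at the points that select the mode. We shall choose $k$ and $\alpha>0$ so that
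\begin{equation}\label{exit}
\alpha\psi(t_1)\geq\hat g_+,\qquad-\alpha\psi(-\tau-\eta)\leq\hat g_-.
\end{equation}
Then, by Lemma \ref{l_geom}(c), a jump out of $D_\md$ lands in one of the balls $B(z^\pm)$ at a point where $f_\md\geq\hat w_{z^\pm}$. This gives (b). Also $f_\md\geq\hat w_{z^-}\geq0$ on $D_\md$. In each class we use the bounds of Lemma \ref{l_bar}.

\emph{Class 1.} Take $k=2/|b|$ and $\alpha=\hat g_-/(k(\tau+\eta))$. The second inequality in (\ref{exit}) is immediate. By (\ref{D1}) and (\ref{ratio}),
\begin{equation}\label{ordD}
\ord g_+\leq\ord g_-+s_2(\tau+3\eta)<\ord g_-+s_1(\tau-3\eta).
\end{equation}
Since $\alpha/\rho\to\infty$ and $\ord\alpha=\ord g_-$, the first inequality follows.

\emph{Class 2.} Take $k=((c+\eps)/b)^+$ and $\alpha=\rho$. Here $\ord g_-=0$, so (\ref{ordD}) again gives the first inequality. The second is trivial if $k=0$. If $k>0$, then $c<-\eps$, and by (\ref{ratio}) and (\ref{D2})
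$$k(\tau+\eta)=\frac{(|c|-\eps)(\tau+\eta)}{|b|}<\frac{|c|(\tau-2\eta)}{|b|}\leq\rat g_-.$$

\emph{Class 3.} By (\ref{A2}), $c>0$. Take $k=(c+\eps)/b$ and $\alpha=\rho$. The second inequality is trivial. The first holds because, by (\ref{ratio}) and (\ref{A2}),
$$k(\tau-2\eta)>(c/b)(\tau+\eta)\geq\rat g_+.$$

\emph{Class 4.} Take $\alpha=\hat g_++\rho$. The first inequality is immediate. By (\ref{A1}) and the definition of the class, $\ord g_+\leq\ord g_--|s_2|(\tau-3\eta)$. So (\ref{ratio}) gives
$$\ord g_++|s_1|(\tau+3\eta)<\ord g_-,$$
and the second inequality follows.

In classes 1 and 4 put $c_\md=0$. By Lemma \ref{l_bar} the left-hand side of (d) is at most $\alpha(-2+o(1))\leq-\rho$, so (c) and (d) hold.

In classes 2 and 3 put $c_\md=w_z$. Then $f_\md\geq\hat w_z-O(\rho)$ on $D_\md$, which gives (c). In both classes $kb\leq c+\eps$. So the left-hand side of (d) is at most $\rho(c+2\eps)=\rho(w_z+4\eps-\sigma(y))$. Since $D_\md$ lies within $4R$ of $y$, (\ref{osc}) gives (d).
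\end{proof}

\begin{proof}[Proof of Proposition \ref{p_main}]
Let the first player use the strategy above with $M$ particles, starting from $x$. Let $\md_t$ be the mode at time $t$, and put $\Psi(t)=f_{\md_t}(X(t))$. By (a) and (b) of Lemma \ref{l_ver}, a change of mode can only decrease $\Psi$. Dynkin's formula and (d) give, for every control of the second player,
\begin{equation}\label{dyn}
0\leq\E\Psi(t)\leq\hat w_{z(x)}+\rho\,\E\int_0^t\bigl(c_{\md_s}+5\eps-\sigma(X(s))\bigr)ds.
\end{equation}
The strategy and the constants $c_\md$ do not depend on $\rho$. We may therefore use (\ref{dyn}) for the same process with different sequences $\rho$.

(i) Build the guide from a sequence of indices along which $W^N(x^N_0)\to\lW(\Gamma_2)$. Let $(M,T,x)$ satisfy (\ref{scale}). A ball $B(z)$ with $z\in Z$ and $|z-x_0|\leq\mu$ eventually contains both $x$ and $x_0^N$. Hence $w_{z(x)}\leq\lW(\Gamma_2)$.

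Put $\omega=\min(M,\sqrt T)$. Both $\rho=1/(\omega T)$ and $\rho=\omega/T$ satisfy (\ref{Mrho}). With the first choice, (\ref{dyn}) and (c) give
$$\sup_{t\leq T}\E c_{\md_t}\leq\lW(\Gamma_2)+o(1).$$
With the second choice, divide (\ref{dyn}) for $t=T$ by $\rho T=\omega$. This gives
$$J^M_T(x)\leq\frac1T\int_0^T\E c_{\md_t}\,dt+5\eps+o(1).$$
The two estimates prove (i).

(ii) Build the guide on the finite scale $A+1$, from a sequence of indices along which $\lambda^N\to\lW(\Gamma_2)$. By Lemma \ref{l_erg}, $w_z=\lW(\Gamma_2)$ for all $z$. Hence $c_\md\leq\lW(\Gamma_2)$ for all modes. Apply (\ref{dyn}) along all integers $M$, with $\rho=Me^{-(A+1)M}$. For large $M$, all $x$ and all $T\geq e^{(A+1)M}$ we get $J^M_T(x)\leq\lW(\Gamma_2)+5\eps+2/M$.
\end{proof}

Interchanging the players replaces $(F,\sigma,W)$ by $(F^*,1-\sigma,1-W)$ and reverses the order $\prec$. So Proposition \ref{p_main} has a counterpart: in $\Gamma_2$ the second player guarantees $\uW(\Gamma_1)$, up to $6\eps$.

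If $\Gamma'\prec\Gamma''$, a small handicap of $\Gamma'$ lies strictly between these games. Let the two strategies play against each other in this intermediate game. Since $\eps$ is arbitrary,
\begin{equation}\label{mono}
\uW(\Gamma')\leq\lW(\Gamma'')\quad\mbox{whenever }\Gamma'\prec\Gamma''.
\end{equation}
In particular, the left-hand side of (\ref{reg}) never exceeds the right-hand side.

\begin{proof}[Proof of Theorem \ref{t_typ}]
(i) By (\ref{mono}), the function $\theta\mapsto\uW(\Gamma_\theta)$ is nondecreasing. For $\Gamma=\Gamma_\theta$, both sides of (\ref{reg}) lie between its left and right limits at $\theta$. These limits differ for at most countably many $\theta$.

(ii) The relation $\prec$ is preserved under small uniform perturbations of the rates. So the left-hand side of (\ref{reg}) is lower semicontinuous in $Q$, and the right-hand side is upper semicontinuous. The regular games therefore form a $G_\delta$ set.

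To prove density, fix $v_1\in V_0$. For $x\in\Sigma$ and a mixed action $u$, consider the matrix with the columns $Q(x,u,v)-Q(x,u,v_1)\in\mathbb{R}^{d(d-1)}$, $v\in V_0\setminus\{v_1\}$. The matrices of rank less than $d(d-1)$ form a finite union of manifolds of codimension at least $|V_0|-d(d-1)$. This exceeds the dimension $d+|U_0|-2$ of the set of pairs $(x,u)$. Hence the constant matrices whose addition produces a rank defect at some $(x,u)$ form a null set. After adding small constants that depend on $v$ to the rates, we may assume that the rank is $d(d-1)$ everywhere.

Let $\bar Q(x,u)$ be the average of $Q(x,u,v)$ over $v\in V_0$. By the rank condition, $\max_v\sum(Q_{ij}-\bar Q_{ij})P_{ij}>0$ for all $x$, $u$ and $P\neq0$. So the rates $\bar Q+\theta(Q-\bar Q)$, with $\theta$ near $1$, form a strictly increasing family. By (i), it contains regular games arbitrarily close to $Q$.
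\end{proof}

\begin{proof}[Proof of Theorems \ref{t_long} and \ref{t_scale}]
If $\Gamma\prec\Gamma''$, then $\Gamma^\theta\prec\Gamma''$ for small $\theta>0$. By (\ref{mono}), $\lW(\Gamma^\theta)$ therefore tends to the right-hand side of (\ref{reg}) as $\theta\downarrow0$. In the same way $\uW(\Gamma^{-\theta})$ tends to the left-hand side. Apply Proposition \ref{p_main} to $\Gamma\prec\Gamma^\theta$, and its counterpart to $\Gamma^{-\theta}\prec\Gamma$, with small $\theta$ and a sufficiently small accuracy parameter. This gives the required strategies, and the convergence of the values follows. For $\theta\leq q/2$ all rates lie in $[q/2,2K]$, so $A'$ can be chosen independently of $\eps$.
\end{proof}

\begin{Rem}
The order $\Gamma_1\prec\Gamma_2$ enters Proposition \ref{p_main} only through the conclusion of Lemma \ref{l_shift}. Suppose that a game has the same function $G(x,n,0)$ and the same sign of $G(x,n,s)$ as a regular game. Then the conclusions of Theorems \ref{t_long} and \ref{t_scale} on the corresponding scale hold for it, with the same limit. So the only information about the particles that is needed beyond the differential game is the sign of $G$.
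\end{Rem}

\section{Examples}\label{s_ex}

Let $d=2$, and identify the state with $x=x_1\in[0,1]$. Let the second player have no choice, and let $Q_{12}=1$, $Q_{21}=e^{h(x)+u}$, where $h\in C^1[0,1]$ and $u\in[0,\bar u]$. Define a potential $\varphi$ by
$$\varphi'(x)=\log\frac{x}{1-x}-h(x).$$
Every $\varphi\in C^2(0,1)$ with $\varphi'(x)=\log(x/(1-x))$ near the endpoints arises in this way. By detailed balance and Stirling's formula, the stationary law under a feedback $u(\cdot)$ is proportional to
\begin{equation}\label{gibbs}
\varkappa_N(x)\exp\Bigl(-N\varphi(x)+\sum_{0\le j<Nx}u(j/N)\Bigr).
\end{equation}
Here $C^{-1}\leq\varkappa_N\leq C\sqrt N$, and $\varkappa_N$ is bounded uniformly in $N$ on compact subsets of $(0,1)$.

\begin{Ex}[the long-run value need not converge]
This example is in the spirit of the chaotic temperature dependence in \cite{ER}. Let $\bar u=0$. Let $\varphi\geq0$ vanish on $[0,1]$ only at $1/3$ and $2/3$, and for small $t$ let
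$$\varphi(1/3+t)=t^4,\qquad\varphi(2/3+t)=|t|^{4+\sin\log\log(1/|t|)}.$$
The second function is $C^2$, and the derivative of its logarithm with respect to $\log|t|$ is at least $2$. Let $t_N>0$ be the small solution of $N\varphi(2/3+t_N)=1$. Then the total weight (\ref{gibbs}) near $2/3$ has the order $Nt_N$, while near $1/3$ it has the order $N^{3/4}$. The ratio $\log t_N/\log N$ has both $-1/3$ and $-1/5$ as limit points. So $\lambda^N$ has both $\sigma(1/3)$ and $\sigma(2/3)$ as limit points. If these differ, then $\theta=0$ is an exceptional parameter of the handicap family.
\end{Ex}

\begin{Ex}[the limit is not a value of the differential game]
Let $\varphi$ have exactly three critical points: minima at $1/4$ and $3/4$, and a maximum at $1/2$. Assume that $\varphi(1/4)<\varphi(3/4)$, and define $x_*\in(1/4,1/2)$ by $\varphi(x_*)=\varphi(3/4)$. Let $\bar u>\max_{(0,1/2]}\varphi'$. Let $\sigma$ decrease strictly from $1$ to $0$ on $[0,1/2]$ and equal $1$ on $[5/8,1]$.

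In (\ref{ode}) the velocity has the sign of $u-\varphi'(x)$. From $x\leq1/2$ the player can reach $1/2$ and stay there. From $x>1/2$ every motion ends up in $[5/8,1]$. So the long-run value of the differential game takes only the values $0$ and $1$.

In the Markov game, $\lambda^N$ is attained by a stationary feedback. Comparing the weights (\ref{gibbs}) with the weight at $3/4$, we see that under every feedback each compact subset of $(x_*,5/8]$ has exponentially small stationary probability. Hence $\liminf\lambda^N\geq\sigma(x_*)$. Conversely, take $\hat x\in(1/4,x_*)$, and use $u=\bar u$ to the left of $\hat x$ and $u=0$ elsewhere. The exponent $-\varphi(x)+\bar u\min(x,\hat x)$ has its only global maximum at $\hat x$, so the stationary law concentrates there. Therefore
$$\lambda^N\to\sigma(x_*)\in(0,1).$$
A handicap $\theta$ changes the weights by factors $e^{O(|\theta|N)}$. Both estimates thus persist, with errors that vanish as $\theta\to0$, and the game is regular on the scale $\infty$.

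The player gives up the best point $1/2$ and keeps a safety margin against rare escapes. The point $x_*$ plays no role in the differential game.
\end{Ex}

\section{Conclusion}

For typical zero-sum particle games with positive rates and the Isaacs condition (\ref{isaacs}), the value has a limit in the long run and on each exponential time scale. A finite guide suffices to play near optimally for all large populations. The exceptional set of games may depend on the scale and, for finite scales, on the initial distribution.

The guide is obtained by compactness, so the proof gives neither a rate of convergence nor a closed formula for the limit. Both questions remain open. So does the case where some transitions are forbidden, since Lemmas \ref{l_erg} and \ref{l_shift} use the positivity of all rates.

\end{document}
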